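\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Explicit Convergence Rates of the Boosted Difference-of-Convex Algorithm\\ via an Effective {\L}ojasiewicz Inequality of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boosted Difference-of-Convex Algorithm (Boosted-DCA) solves convex constrained DC programs such as the Mean-Variance-Skewness-Kurtosis (MVSK) portfolio model. Niu, Wang, Le Thi and Pham Dinh proved its convergence, without a rate, under strong convexity, smoothness of the second DC component and a {\L}ojasiewicz inequality. We make this theorem effective. First, we consider maxima of convex polynomials under convex polynomial constraints, of degree at most $D$ in $n$ variables. We prove a {\L}ojasiewicz inequality with exponent $1-1/\ell$, where $\ell\le(2D-1)^n$, whatever the number of pieces and constraints and without a constraint qualification. For a polynomial over a polyhedron we obtain $\ell=(D-1)^n+1$, which improves the bound $D(3D-3)^{n-1}$ of D'Acunto and Kurdyka. Second, we deduce that bounded runs converge at the rate $O(k^{-\ell/(\ell-2)})$ in value, even without strong convexity, and at the rate $O(k^{-1/(\ell-2)})$ in the iterates with it. Lower bounds valid for every stepsize rule show that the order $D^n$ of $\ell$ is optimal in each dimension. Finally, we classify the investor's preferences in the MVSK model. According to the sign of one discriminant, the worst-case rate of the iterates is linear, $k^{-1/2}$, or $k^{-2^{-\Theta(n)}}$.
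\end{abstract}

\section{Introduction}
The mean-variance model of Markowitz \cite{markowitz} describes a portfolio by two moments of its return and leads to a convex quadratic program. Asymmetry and heavy tails can be taken into account by adding the third and fourth moments. The resulting MVSK model minimizes a quartic polynomial, in general nonconvex, over a simplex. Like every polynomial program over a convex set, it can be written as a Difference-of-Convex (DC) program.

To solve it, Niu, Wang, Le Thi and Pham Dinh \cite{source} proposed a Boosted-DCA for convex constrained DC programs, in which each step of the DC Algorithm (DCA) is followed by a line search. Unconstrained versions are due to Arag\'on Artacho, Fleming and Vuong \cite{afv} and to Arag\'on Artacho and Vuong \cite{av}. The main theorem of \cite{source} states that a bounded run has finite length and converges if one DC component is strongly convex, the second component has a locally Lipschitz gradient, and the {\L}ojasiewicz subgradient inequality holds. The rate of convergence is left there as a question.

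Rates in terms of an unspecified {\L}ojasiewicz exponent $1-1/\ell$ follow from the method of Attouch and Bolte \cite{ab}. See \cite{lhp18,niu22} for DCA, \cite{afv,av} for the unconstrained Boosted-DCA, and \cite{zn} for linearly constrained polynomial programs. Linear convergence is known for quadratic programs \cite{acv}. Convergence of a DCA-type method whose second component is a finite maximum is proved in \cite{lhp26}. Without further structure, the squared gradient norm along DCA can decay almost as slowly as $1/k$ \cite{gt}.

A rate that can be read from the size of the problem requires a bound on $\ell$. For a polynomial of degree $D$ in $n$ variables, the best general bound known to us is that of D'Acunto and Kurdyka \cite{dk}, usually quoted as $D(3D-3)^{n-1}$. Gwo\'zdziewicz \cite{gw} obtained $(D-1)^n+1$ at an isolated zero, and Koll\'ar \cite{kollar} bounded the growth of a maximum of polynomials at a strict local minimizer. These two results do not suffice here, since the limit of DCA need be neither isolated nor a minimizer. For a maximum of $r$ polynomials, Li, Mordukhovich and Pham \cite{lmp} obtained $(D+1)(3D)^{n+r-2}$ at arbitrary points.

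Our contributions are: (i) a {\L}ojasiewicz inequality of order $O(D^n)$, for fixed $n$, at arbitrary critical points of constrained and nonsmooth polynomial programs; (ii) a convergence theorem for Boosted-DCA with explicit rates and weaker convexity and smoothness assumptions; (iii) lower bounds of the same order for the algorithm itself; (iv) a classification of the worst-case rates for the MVSK model.

More precisely, the best value of $\ell$ in the rate $O(k^{-1/(\ell-2)})$ is located as follows, for even $D\ge4$ and $n\ge2$.
\begin{center}
\begin{tabular}{l|c|c|c}
\hline
Problem class & From \cite{dk,lmp} & New upper bound & Lower bound\\ \hline
one polynomial & $D(3D-3)^{n-1}$ & $(D-1)^n+1$ & $2(D/2)^n$\\
maximum, any number $r$ of pieces & $(D+1)(3D)^{n+r-2}$ & $(2D-1)^n$ & $D^n$\\
MVSK with $n$ assets & $4\cdot 9^{n-2}$ & $3^{n-1}+1$ & $2^n$\\ \hline
\end{tabular}
\end{center}
The new bounds allow any number of linear constraints in the first row and of convex polynomial constraints in the second. To prove them we pass to complex variables and use two known tools. One is the description of {\L}ojasiewicz exponents by a normalized blow-up, due to Lejeune-Jalabert and Teissier \cite{ljt,teissier}. The other is the degree estimate behind the effective Nullstellensatz of Ein and Lazarsfeld \cite{el}. We apply them to the gradient of a Lagrangian on the variety of active constraints. The lower bounds are built on the classical chain of equations $x_{i+1}=x_i^D$ (see, e.g., \cite{kollar}).

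Section \ref{sec:model} recalls the MVSK model, and Section \ref{sec:prelim} recalls Boosted-DCA and the theorem of \cite{source}. Section \ref{sec:rates} states the {\L}ojasiewicz inequality, the convergence theorem and the lower bounds. Section \ref{sec:mvsk} treats the MVSK model, and Section \ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{High-order moment portfolio model}\label{sec:model}
Consider $n\ge2$ assets observed over $T\ge2$ periods. Let $\mu\in\R^n$ be the mean return and $a_t\in\R^n$ the centered return in period $t$, so that $\sum_ta_t=0$. A portfolio is a point $x$ of the simplex $\Omega=\{x\in\R^n_+:\sum_ix_i=1\}$. Its mean is $\ip{\mu}{x}$ and its $j$-th central moment is $\frac1T\sum_t\ip{a_t}{x}^j$. For an investor's preference $c\in\R^4_+$, the model reads
\begin{equation}\label{MVSK}
\min\Big\{f(x)=-c_1\ip{\mu}{x}+\frac1T\sum_{t=1}^T\psi(\ip{a_t}{x}):x\in\Omega\Big\},
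\qquad \psi(s)=c_2s^2-c_3s^3+c_4s^4.\tag{MVSK}
\end{equation}
Note that \cite{source} normalizes the variance by $T-1$, which amounts to multiplying $c_2$ by $T/(T-1)$.

\section{Preliminaries on DC program and Boosted-DCA}\label{sec:prelim}
\subsection{DC program}
Let $g,h$ be closed proper convex functions on $\R^n$, and let $\C$ be a closed convex set of dimension $\nu\ge1$ with indicator function $\chi_\C$. We consider
\begin{equation}\label{P}
\min\{f(x):=g(x)-h(x):x\in\C\}.\tag{P}
\end{equation}
We write $G=g+\chi_\C$, and we denote by $\rho\ge0$ the sum of the moduli of strong convexity of $g$ and $h$ on $\C$. A point $x$ is \emph{DC critical} if $\partial G(x)\cap\partial h(x)\ne\emptyset$, and \emph{strongly DC critical} if $\emptyset\ne\partial h(x)\subset\partial G(x)$.

If $q$ is continuously differentiable, the limiting subdifferential of $\Phi=G-q$ is $\partial\Phi=\partial G-\nabla q$. A point $\bar x$ is \emph{critical} for $\Phi$ if $0\in\partial\Phi(\bar x)$.

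\begin{definition}[{\L}ojasiewicz subgradient inequality, cf.\ \cite{bdl}]
The function $\Phi$ satisfies the \emph{{\L}ojasiewicz inequality of order $\ell\ge2$} if every critical point $\bar x$ has a neighborhood $U$ and a constant $M$ such that
\begin{equation}\label{eq:loja}
|\Phi(x)-\Phi(\bar x)|^{1-1/\ell}\le M\|v\|\qquad\forall x\in U,\ \forall v\in\partial\Phi(x).
\end{equation}
\end{definition}

\subsection{Boosted-DCA}
Fix $\sigma>0$ and $x^0\in\C\cap\dom g$. Iteration $k$ of Boosted-DCA has three steps:
\begin{enumerate}
\item Choose $z^k\in\partial h(x^k)$.
\item Choose $y^k\in\argmin\{g(x)-\ip{z^k}{x}:x\in\C\}$ and set $d^k=y^k-x^k$.
\item Choose $\alpha_k\ge0$ such that $x^{k+1}=y^k+\alpha_kd^k$ belongs to $\C$ and
\begin{equation}\label{eq:armijo}
f(x^{k+1})\le f(y^k)-\sigma\|x^{k+1}-y^k\|^2.
\end{equation}
\end{enumerate}
A \emph{run} is any infinite sequence generated in this way. This covers DCA ($\alpha_k=0$) and the Armijo search of \cite{source} with any trial stepsizes, bounded or not. Adding the subgradient inequalities for $z^k\in\partial G(y^k)$ and $z^k\in\partial h(x^k)$ gives
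\begin{equation}\label{eq:descent}
f(y^k)\le f(x^k)-\tfrac{\rho}{2}\|d^k\|^2 .
\end{equation}

\begin{theorem}[Convergence theorem of Boosted-DCA, see \cite{source}]\label{thm:old}
Let $\rho>0$, let $f$ be bounded below on $\C$, and let $\{(x^k,y^k,z^k,\alpha_k)\}$ be bounded. Then $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and all cluster points of $\{x^k\}$ are DC critical. If in addition $f+\chi_\C$ satisfies a {\L}ojasiewicz subgradient inequality and $\nabla h$ is locally Lipschitz, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a strongly DC critical point.
\end{theorem}

The bound on $\alpha_k$ appears in the proof in \cite{source} rather than in the statement. We will not use Theorem \ref{thm:old}.

\section{Explicit convergence rates of Boosted-DCA}\label{sec:rates}
\subsection{Effective {\L}ojasiewicz inequality}
For an integer $D\ge2$, define
\begin{equation}\label{eq:orders}
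\ell_{\rm gen}=1+\max_{0\le m\le\nu}\binom{\nu}{m}D^m(D-1)^{\nu-m},
\qquad \ell_{\rm lin}=1+(D-1)^\nu .
\end{equation}
By the binomial formula, $\ell_{\rm gen}\le(2D-1)^\nu$. The next theorem is proved in Appendix \ref{app:loja}.

\begin{theorem}[Effective {\L}ojasiewicz inequality]\label{thm:loja}
Let $\C=\{x:u_l(x)\le0\ \forall l\}$ and $g=\max_ig_i$, where the $u_l$ and $g_i$ are finitely many convex polynomials. Let $q$ be any polynomial, and suppose that all degrees are at most $D$.
\begin{enumerate}
\item[(i)] The function $g-q+\chi_\C$ satisfies the {\L}ojasiewicz inequality of order $\ell_{\rm gen}$.
\item[(ii)] If the $u_l$ are affine, then $-q+\chi_\C$ satisfies the {\L}ojasiewicz inequality of order $\ell_{\rm lin}$. If moreover $q$ depends only on $T\ge1$ linear forms, then $\nu$ may be replaced by $\min\{\nu,T\}$.
\end{enumerate}
\end{theorem}

Note that no constraint qualification is assumed, so affine equalities may be written as pairs of inequalities. The numbers maximized in \eqref{eq:orders} are the algebraic degrees of polynomial optimization computed in \cite{nr}.

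\subsection{Convergence theorem}
We now let $h=\max_jh_j$, where the $h_j:\R^n\to\R$ are finitely many convex functions with locally Lipschitz gradients. In Step 1 we take the gradient of any active piece:
\begin{equation}\label{eq:active}
z^k=\nabla h_{j_k}(x^k),\qquad h_{j_k}(x^k)=h(x^k).
\end{equation}
With a single piece this is no restriction. We distinguish three settings.
\begin{enumerate}
\item[(A)] $g$ and $\C$ are as in Theorem \ref{thm:loja}, the $h_j$ are polynomials of degree at most $D$, and $\ell=\ell_{\rm gen}$.
\item[(B)] $\C$ is a polyhedron, $h$ has one piece, $f$ agrees on $\C$ with a polynomial of degree at most $D$, and $\ell=\ell_{\rm lin}$.
\item[(C)] Each function $G-h_j$ satisfies the {\L}ojasiewicz inequality of a given order $\ell$.
\end{enumerate}
Our main result is the following, and its proof is in Appendix \ref{app:main}.

\begin{theorem}[Convergence rates of Boosted-DCA]\label{thm:main}
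Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, and consider a run satisfying \eqref{eq:active} with $\{x^k\}$ bounded. Let $\varepsilon_k=k^{-1/(\ell-2)}$ if $\ell>2$, and $\varepsilon_k=\tau^k$ for a suitable $\tau\in(0,1)$ if $\ell=2$.
\begin{enumerate}
\item[(i)] (rate of $\{f(x^k)\}$) For every $\rho\ge0$, the values $f(x^k)$ decrease to a finite limit $f^*$, and
\[
f(x^k)-f^*=O(\varepsilon_k^{\ell}),\qquad
\sum_{i\ge k}\sqrt{f(x^i)-f(x^{i+1})}=O(\varepsilon_k).
\]
\item[(ii)] (summable property and rate of $\{x^k\}$) If $\rho>0$, then $\{x^k\}$ converges to a point $x^*$, and
\[
\|x^k-x^*\|\le\sum_{i\ge k}\|x^{i+1}-x^i\|=O(\varepsilon_k).
\]
\item[(iii)] (convergence without strong convexity) If $g$ and $h$ have locally Lipschitz gradients on $\R^n$ and $g+h$ is strictly convex on $\C$, then $\{x^k\}$ converges to a point $x^*$ even when $\rho=0$.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, $x^*$ is DC critical, and it is strongly DC critical if $h$ is differentiable at $x^*$.
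\end{theorem}

In settings (A) and (B) the exponents depend only on $\nu$ and $D$. The implied constants and $\tau$ may depend on the run. Setting (C) with one piece and $\rho>0$ is that of Theorem \ref{thm:old}. The passage from \eqref{eq:loja} to rates follows \cite{ab}, and part (iii) uses the idea of following the dual sequence, as in \cite{lhp18}. Note that when $\rho>0$ the proof uses convexity of $g$ and $h_j$ only on $\C$.

\subsection{Lower bounds}
A large {\L}ojasiewicz order does not by itself show that the algorithm is slow, because the line search may take long steps. We therefore use the following notion.

\begin{definition}
Let $\ell>2$. Problem \eqref{P} is \emph{$\ell$-slow} if it has a unique minimizer $x^*$ and the following holds. For every $\sigma>0$ and every DC decomposition of $f$ on $\C$ with $\rho>0$ and $\nabla h$ locally Lipschitz, there are $x^0$ and $b>0$ such that every run from $x^0$ converges to $x^*$ and satisfies
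\[
\|x^k-x^*\|\ge b\,k^{-1/(\ell-2)},\qquad f(x^k)-f(x^*)\ge b\,k^{-\ell/(\ell-2)}\qquad\forall k\ge1 .
\]
\end{definition}

A convex polynomial is affine or has even degree, so we take $D$ even. The proof of the next theorem is in Appendix \ref{app:lower}.

\begin{theorem}[Optimality of the order $D^n$]\label{thm:lower}
Let $n\ge2$, let $D\ge2$ be even, and let $\C=\R^n$. Setting {\rm(A)} contains a $D^n$-slow problem. If $D\ge4$, setting {\rm(B)} contains a $2(D/2)^n$-slow problem. In both, $h$ is a strongly convex polynomial.
\end{theorem}

Hence the orders in \eqref{eq:orders} are optimal up to a factor at most $2^n$, which does not depend on $D$. On these examples, neither another stepsize rule satisfying \eqref{eq:armijo} nor another decomposition with $\rho>0$ and $\nabla h$ locally Lipschitz avoids the lower bound.

\section{Boosted-DCA for \eqref{MVSK} model}\label{sec:mvsk}
The function $\psi$ is convex exactly when $3c_3^2\le8c_2c_4$, and \eqref{MVSK} is then a convex program; see Steenkamp \cite{steenkamp}. The next theorem, proved in Appendix \ref{app:mvsk}, shows that this inequality is also the exact condition for a rate whose exponent is independent of the size of the model.

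\begin{theorem}[Three regimes of \eqref{MVSK}]\label{thm:mvsk}
Let $c_4>0$, and apply Boosted-DCA to \eqref{MVSK} with any DC decomposition on $\Omega$ for which $\rho>0$ and $\nabla h$ is locally Lipschitz. Every run converges to a point $x^*$, at the following rate.
\begin{enumerate}
\item[(i)] If $3c_3^2<8c_2c_4$, the convergence is R-linear for all return data.
\item[(ii)] If $3c_3^2=8c_2c_4$, then $\|x^k-x^*\|=O(k^{-1/2})$ for all return data. There are data with $n=2$ and $T=3$ for which the model is $4$-slow.
\item[(iii)] If $3c_3^2>8c_2c_4$, then $\|x^k-x^*\|=O(k^{-1/(3^{m}-1)})$ for all return data, where $m=\min\{n-1,T\}$. For every such $c$ and every $n\ge2$, there are data with $T=6n-9$ for which the model is $2^n$-slow.
\end{enumerate}
\end{theorem}

The upper bounds in (i) and (ii) come from the error bound argument of Luo and Tseng \cite{lt}. Of the preferences tested in \cite{source}, $(1,10,1,10)$ and $(10,10,10,10)$ fall under (i), and $(10,1,10,1)$ falls under (iii).

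Note that \cite{source} adds a strongly convex term to its sums-of-squares (DC-SOS) decomposition in order to guarantee convergence. This is unnecessary when $c_4>0$ and no asset has a constant return. Indeed, read the terms $x_i^3$ of that decomposition as $|x_i|^3$, which changes nothing on $\Omega$. Both components are then sums of convex $C^2$ functions, and the first contains a positive multiple of each $x_i^4$. So Theorem \ref{thm:main}(i) and (iii) apply in setting (B).

\section{Conclusion and perspectives}\label{sec:concl}
We have given explicit convergence rates of Boosted-DCA for polynomial and piecewise polynomial DC programs, shown that their dependence on the degree is optimal, and identified the preferences for which the MVSK model has a dimension-free exponent.

Three questions remain. (1) The exact growth in $n$ is not determined: for the MVSK model the worst order lies between $2^n$ and $3^{n-1}+1$. (2) Our exponents are explicit, but the constants are not. (3) For a nonsmooth $h$ we have treated only the choice \eqref{eq:active} of subgradients.

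\appendix
\section{Proof of Theorem \ref{thm:loja}}\label{app:loja}
We first prove an inequality over the complex numbers. We use standard facts on intersection numbers \cite{fulton}. In particular, a product of globally generated divisor classes has a nonnegative integer degree on every subvariety of the corresponding dimension, and an ample class has a positive degree.

\begin{lemma}\label{lem:complex}
Let $\nu\ge1$ and $0\le m\le\nu$, and let $p_0,\dots,p_m$ be polynomials on $\CC^\nu$ of degree at most $D$. Let $X$ be an irreducible component of dimension $\nu-m$ of $\{p_1=\dots=p_m=0\}$. Put
\[
F(x,\lambda)=\nabla p_0(x)+\sum_{i=1}^m\lambda_i\nabla p_i(x),\qquad N=\binom{\nu}{m}D^m(D-1)^{\nu-m}.
\]
If $(\bar x,\bar\lambda)\in X\times\CC^m$ and $F(\bar x,\bar\lambda)=0$, then there is $M$ such that
\[
|p_0(x)-p_0(\bar x)|^{N}\le M\|F(x,\lambda)\|^{N+1}
\]
for all $(x,\lambda)\in X\times\CC^m$ near $(\bar x,\bar\lambda)$.
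\end{lemma}

\begin{proof}
Let $Y_0=X\times\CC^m$ and $\varphi=p_0-p_0(\bar x)$. Since $p_1,\dots,p_m$ vanish on $Y_0$, the identity
\begin{equation}\label{eq:form}
d\varphi=\sum_{j=1}^\nu F_j\,dx_j
\end{equation}
holds on every complex manifold mapped holomorphically into $Y_0$. If $F$ vanishes identically on $Y_0$, it follows that $\varphi$ is constant on $Y_0$, hence zero. We assume from now on that it does not.

Let $\overline X\subset\PP^\nu$ be the closure of $X$. The variety $Y=\overline X\times\PP^m$ is irreducible of dimension $\nu$. After homogenization, $F_1,\dots,F_\nu$ are sections of the ample line bundle $\mathcal L=\mathcal O(D-1,1)$ on $Y$. B\'ezout's inequality gives $\deg\overline X\le D^m$, so
\[
(\mathcal L^\nu)=\binom\nu m(D-1)^{\nu-m}\deg\overline X\le N .
\]
Let $Y'$ be the normalization of the closure in $Y\times\PP^{\nu-1}$ of the graph of $[F_1:\dots:F_\nu]$, and let $\pi:Y'\to Y$ be the projection. This is the normalized blow-up of the ideal generated by the $F_j$. On $Y'$ that ideal defines an effective Cartier divisor $E=\sum_ir_iE_i$, where the $E_i$ are prime divisors and $r_i\ge1$.

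\smallskip\noindent$\rhd$ \emph{Step 1: $r_i\le N$.} This is the argument of \cite{el}, which we repeat because $Y$ may be singular. Let $A$ be the class of $\pi^*\mathcal L$. Then $B=A-E$ is the pull-back of the hyperplane class of $\PP^{\nu-1}$. Both $A$ and $B$ are globally generated, and $A+B$ is ample because $Y'\to Y\times\PP^{\nu-1}$ is finite. Since $\pi$ is birational,
\[
N\ge(A^\nu)-(B^\nu)=\sum_ir_i\sum_{j=0}^{\nu-1}(E_i\cdot A^j\cdot B^{\nu-1-j}).
\]
All intersection numbers on the right are nonnegative integers. For each $i$ at least one of them is positive, because $(E_i\cdot(A+B)^{\nu-1})>0$. Hence $r_i\le N$.

\smallskip\noindent$\rhd$ \emph{Step 2: $\varphi$ vanishes to order at least $r_i+1$ along each $E_i$ that meets the fiber $K=\pi^{-1}(\bar x,\bar\lambda)$.} We view $\varphi$, $x_j$ and $F_j$ as regular functions on $Y_0'=\pi^{-1}(Y_0)$. The set $E_i\cap Y_0'$ is nonempty and irreducible. Since $Y'$ is normal, at a general point of this set both $Y'$ and $E_i$ are smooth. Choose local coordinates there in which $E_i=\{w=0\}$. Each $F_j$ is divisible by $w^{r_i}$, so by \eqref{eq:form} all partial derivatives of $\varphi$ are divisible by $w^{r_i}$.

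It follows first that $\varphi$ is constant on $E_i\cap Y_0'$. The constant is zero, since $\varphi=0$ on $K$. Integrating $\partial\varphi/\partial w$ from $w=0$ then shows that $w^{r_i+1}$ divides $\varphi$.

\smallskip\noindent$\rhd$ \emph{Step 3: conclusion.} Near any point of $K$, one of the functions $F_j$ is a local equation of $E$. By Steps 1 and 2, the order of $\varphi^N/F_j^{N+1}$ along each $E_i$ through that point is at least
\[
N(r_i+1)-(N+1)r_i=N-r_i\ge0 .
\]
This quotient has no pole along the other prime divisors through the point. By normality it is regular there, and so it is locally bounded. Since $K$ is compact, $|\varphi|^N\le M\|F\|^{N+1}$ on a neighborhood of $K$. Since $\pi$ is proper and surjective, the same inequality holds on a neighborhood of $(\bar x,\bar\lambda)$ in $Y_0$.
\end{proof}

We now prove the theorem. Let $\Phi=g-q+\chi_\C$.

\smallskip\noindent(i) The projection of a subgradient of $\Phi$ onto the direction space of the affine hull of $\C$ is a subgradient of the restriction of $\Phi$ to that hull, and its norm is no larger. We may therefore assume that $\C$ has nonempty interior in $\R^\nu$. Discard the $u_l$ that are now identically zero. The product of the others does not vanish on an open set, so there is $\hat x\in\C$ with $u_l(\hat x)<0$ for all remaining $l$. Thus Slater's condition holds, and by \cite[Section 23]{rock} every $v\in\partial\Phi(x)$ satisfies
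\begin{equation}\label{eq:kkt}
(v+\nabla q(x),1)=\sum_i\beta_i(\nabla g_i(x),1)+\sum_l\zeta_l(\nabla u_l(x),0),\qquad\beta,\zeta\ge0,
\end{equation}
where only indices with $g_i(x)=g(x)$ or $u_l(x)=0$ occur. By Carath\'eodory's theorem for cones, we may assume that the vectors with positive coefficients are linearly independent.

Suppose that \eqref{eq:loja} fails at a critical point $\bar x$ for $\ell=\ell_{\rm gen}$. Then there are $x^s\to\bar x$ and $v^s\in\partial\Phi(x^s)$ with
\begin{equation}\label{eq:fail}
|\Phi(x^s)-\Phi(\bar x)|^{1-1/\ell}>s\|v^s\|,\qquad s=1,2,\dots
\end{equation}
As $\Phi$ is continuous on $\C$, we have $v^s\to0$. The coefficients in \eqref{eq:kkt} remain bounded. For $\beta$ this follows from $\sum_i\beta_i=1$. For $\zeta$, take the inner product of the first component of \eqref{eq:kkt} with $x^s-\hat x$ and use $\ip{\nabla u_l(x^s)}{x^s-\hat x}\ge-u_l(\hat x)>0$. Passing to a subsequence, we may assume that the coefficients converge and have a fixed support.

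Choose $i_0$ in the support of $\beta$ and put $p_0=g_{i_0}-q$. Let $p_1,\dots,p_m$ be the polynomials $g_i-g_{i_0}$, for $i\ne i_0$ in the support of $\beta$, and $u_l$, for $l$ in the support of $\zeta$. They vanish at $x^s$, and their gradients there are linearly independent. Hence $m\le\nu$, and $x^s$ lies on a component $X$ of dimension $\nu-m$ of their complex zero set. Along a further subsequence $X$ is fixed, and then $\bar x\in X$.

By \eqref{eq:kkt}, $v^s=F(x^s,\lambda^s)$ with $\lambda^s\to\bar\lambda$, so $F(\bar x,\bar\lambda)=0$. Also $p_0(x^s)=\Phi(x^s)$ and, in the limit, $p_0(\bar x)=\Phi(\bar x)$. Since $N+1\le\ell_{\rm gen}$, Lemma \ref{lem:complex} contradicts \eqref{eq:fail} for large $s$.

\smallskip\noindent(ii) Suppose that \eqref{eq:fail} holds with $g=0$ and the stated order. We may assume that all $x^s$ lie in the relative interior of one face of $\C$. Let $p_0$ be the restriction of $-q$ to the affine hull of that face, written in orthonormal coordinates. Then $\|\nabla p_0(x^s)\|\le\|v^s\|$. For suitable coordinates, $p_0$ involves at most $\nu$ variables, and at most $\min\{\nu,T\}$ in the second case. By \eqref{eq:fail} it is not constant. Lemma \ref{lem:complex} with $m=0$ again gives a contradiction.\qed

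\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By Theorem \ref{thm:loja}, settings (A) and (B) are cases of (C), which we now assume. Since $y^k$ lies on the segment $[x^k,x^{k+1}]$, all $x^k$ and $y^k$ lie in one ball. On this ball $f$ is bounded below, because $g$ has an affine minorant and $h$ is continuous. By \eqref{eq:armijo} and \eqref{eq:descent}, $f(x^k)$ decreases to a finite limit $f^*$. Put $e_k=f(x^k)-f^*$ and $\Delta_k=e_k-e_{k+1}$.

We use the following standard inequality. If $\phi$ is convex on $\R^n$ and $\nabla\phi$ is $L$-Lipschitz on the concentric ball of triple radius, then for $x,y$ in the original ball
\begin{equation}\label{eq:coco}
B_\phi(y,x):=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\ge\frac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2 .
\end{equation}
To see this, apply one gradient step of size $1/L$ from $y$ to the nonnegative function $B_\phi(\cdot,x)$.

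\smallskip\noindent(i) Write $\Phi_j=G-h_j$ and $j=j_k$. Since $z^k\in\partial G(y^k)$, we have
\[
v^k:=\nabla h_j(x^k)-\nabla h_j(y^k)\in\partial\Phi_j(y^k)
\]
and
\begin{equation}\label{eq:sandwich}
f(x^{k+1})\le f(y^k)\le\Phi_j(y^k)\le f(x^k)-B_{h_j}(y^k,x^k).
\end{equation}
Hence $\|v^k\|^2=O(\Delta_k)$ by \eqref{eq:coco}. When $\rho>0$, this also follows directly from \eqref{eq:descent} and $\|v^k\|\le L\|d^k\|$.

Let $\theta=1-1/\ell$. We claim that there is $M$ such that
\begin{equation}\label{eq:along}
(\Phi_{j_k}(y^k)-f^*)^\theta\le M\|v^k\|\quad\text{for all large }k.
\end{equation}
Otherwise there is a subsequence along which \eqref{eq:along} fails with constants tending to infinity, $j_k=j$ is fixed, and $y^k\to\bar y$. Since $v^k\to0$, we get $z^k\to\nabla h_j(\bar y)$, and this limit belongs to $\partial G(\bar y)$. So $\bar y$ is critical for $\Phi_j$. Lower semicontinuity and $G(y^k)\le G(\bar y)+\ip{z^k}{y^k-\bar y}$ give $G(y^k)\to G(\bar y)$, so $\Phi_j(\bar y)=f^*$ by \eqref{eq:sandwich}. This contradicts \eqref{eq:loja} at $\bar y$, and the claim follows.

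By \eqref{eq:sandwich} and \eqref{eq:along}, there is $M'>0$ such that
\[
e_{k+1}^{2\theta}\le M'(e_k-e_{k+1})\quad\text{for all large }k .
\]
If $\ell=2$, then $e_k$ decreases geometrically and (i) follows. Let $\ell>2$ and $\gamma=2\theta-1=(\ell-2)/\ell$. We may assume that all $e_k$ are positive. If $e_{k+1}\ge e_k/2$, then
\[
e_{k+1}^{-\gamma}-e_k^{-\gamma}\ge\gamma e_k^{-2\theta}\Delta_k\ge\frac{\gamma}{4M'} .
\]
Otherwise the same difference is at least $(2^\gamma-1)e_0^{-\gamma}$. Summation gives $e_k=O(k^{-\ell/(\ell-2)})$. By the Cauchy--Schwarz inequality,
\[
\sum_{k\le i<2k}\sqrt{\Delta_i}\le\sqrt{ke_k}=O(k^{-1/(\ell-2)}).
\]
Adding this bound for $k,2k,4k,\dots$ proves (i).

\smallskip\noindent(ii) By \eqref{eq:armijo} and \eqref{eq:descent}, $\|x^{k+1}-x^k\|\le(\sqrt{2/\rho}+\sqrt{1/\sigma})\sqrt{\Delta_k}$. Now apply (i).

\smallskip\noindent(iii) Here $z^k=\nabla h(x^k)$, and optimality of $y^k$ gives $\ip{\nabla g(y^k)-z^k}{x^k-y^k}\ge0$. Therefore
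\[
\Delta_k\ge B_g(x^k,y^k)+B_h(y^k,x^k)+\sigma\|x^{k+1}-y^k\|^2 .
\]
Put $w=g+h$. We use \eqref{eq:coco} between $x^k$ and $y^k$, and Lipschitz continuity of $\nabla w$ between $y^k$ and $x^{k+1}$. This gives $\|\nabla w(x^{k+1})-\nabla w(x^k)\|=O(\sqrt{\Delta_k})$. By (i), $\{\nabla w(x^k)\}$ converges. Strict convexity makes $\nabla w$ injective on $\C$, so the bounded sequence $\{x^k\}$ has only one cluster point.

\smallskip
In both (ii) and (iii), $y^k\to x^*$ as well. The sequence $z^k\in\partial G(y^k)\cap\partial h(x^k)$ is bounded, and any of its cluster points belongs to $\partial G(x^*)\cap\partial h(x^*)$. If $h$ is differentiable at $x^*$, then $\partial h(x^*)$ is a singleton and is thus contained in $\partial G(x^*)$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The next lemma shows that a run which starts at the bottom of a flat valley stays close to it and moves slowly.

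\begin{lemma}\label{lem:slow}
Let $\Phi=f+\chi_\C$ be of the form in Theorem \ref{thm:loja}. Suppose that $\min\Phi=\Phi(0)=0$ and that the sets $\{\Phi\le\epsilon\}$ shrink to $\{0\}$ in diameter as $\epsilon\downarrow0$. Let $\ell>2$ be an even integer and let $V$ be real-analytic near $0$, with $V(t)/t^\ell$ tending to a positive limit as $t\to0$. Suppose that $W(x):=\Phi(x)-V(x_1)$ satisfies
\begin{equation}\label{eq:W}
0\le W(x)\le M\dist(0,\partial\Phi(x))^2\quad\text{for $x\in\C$ near }0,
\end{equation}
and that $W$ vanishes at points arbitrarily close to $0$ with $x_1>0$. Then \eqref{P} is $\ell$-slow.
\end{lemma}

\begin{proof}
Fix $\sigma$ and the decomposition. Take a bounded neighborhood $U$ of $0$ on which \eqref{eq:W} holds, $\nabla h$ is $L$-Lipschitz, $V$ is convex, and $|V'(t)|\le M_1|t|^{\ell-1}$. By Theorem \ref{thm:loja} at the point $0$, we may also assume that every critical point in $U$ has value zero, and so equals $0$. Choose $x^0$ with $W(x^0)=0$ and $x_1^0>0$ small. All $x^k$ and $y^k$ lie in $\{\Phi\le V(x_1^0)\}$, which is as small as we wish. By Theorem \ref{thm:main}(ii), $x^k\to0$.

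Put $y^{-1}=x^0$, $t_k=y^k_1$ and $W_k=W(y^k)$. For $k\ge0$ we have $\nabla h(x^k)-\nabla h(y^k)\in\partial\Phi(y^k)$, so $W_k\le ML^2\|d^k\|^2$. By \eqref{eq:armijo} and \eqref{eq:descent}, there is $a>0$, depending only on $\sigma,\rho,M,L$, such that
\[
f(y^{k-1})-f(y^k)\ge\sigma\|x^k-y^{k-1}\|^2+\tfrac\rho2\|d^k\|^2\ge2a(t_k-t_{k-1})^2+aW_k+a\|d^k\|^2 .
\]
The left side equals $W_{k-1}-W_k+V(t_{k-1})-V(t_k)$. By convexity of $V$, with $B=M_1^2/(4a)$,
\[
V(t_{k-1})-V(t_k)\le M_1|t_{k-1}|^{\ell-1}|t_k-t_{k-1}|\le a(t_k-t_{k-1})^2+Bt_{k-1}^{2\ell-2}.
\]
Hence
\begin{equation}\label{eq:rec}
(1+a)W_k+a(t_k-t_{k-1})^2+a\|d^k\|^2\le W_{k-1}+Bt_{k-1}^{2\ell-2}.
\end{equation}

Let $A=2B/a$. We show by induction that $t_k>0$ and $W_k\le At_k^{2\ell-2}$. This is true for $k=-1$. If it holds for $k-1$, then \eqref{eq:rec} gives, with $B'=\sqrt{(A+B)/a}$,
\begin{equation}\label{eq:small}
\max\{|t_k-t_{k-1}|,\|d^k\|\}\le B't_{k-1}^{\ell-1},\qquad W_k\le\frac{1+a/2}{1+a}\,A\,t_{k-1}^{2\ell-2}.
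\end{equation}
The constants do not depend on $x^0$, and $\ell>2$. So if $x^0$ is close enough to $0$, the ratio $t_k/t_{k-1}$ is close enough to $1$, uniformly in $k$, to complete the induction.

From \eqref{eq:small} we get $t_k^{2-\ell}\le t_{k-1}^{2-\ell}+B''$ for a constant $B''$. Thus $t_k\ge b'k^{-1/(\ell-2)}$ for some $b'>0$ and all $k\ge1$. The result follows from $\|x^k\|\ge t_k-\|d^k\|\ge t_k/2$ and $f(x^k)\ge f(y^k)\ge V(t_k)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $D\ge4$ be even and let $f=\sum_{i=1}^{\nu-1}q_i^2+bx_\nu^D$ on $\R^\nu$, with $b>0$. Suppose that each polynomial $q_i$ is a nonzero multiple of $x_{i+1}$ plus terms of degree at least two. Near $0$, parametrize the curve $\{q=0\}$ by $\gamma(t)$ with $\gamma_1(t)=t$, and suppose that $\gamma_\nu$ vanishes to finite order $e$. If $0$ is interior to the polyhedron $\C$ and the sublevel sets of $f+\chi_\C$ shrink to $\{0\}$, then \eqref{P} is $eD$-slow.
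\end{lemma}

\begin{proof}
For $\nu=1$ apply Lemma \ref{lem:slow} with $V=f$. For $\nu\ge2$, the Hessian of $f$ at $0$ in the variables $(x_2,\dots,x_\nu)$ is positive definite. Let $V(t)$ be the minimum of $f(t,\cdot)$ over a small fixed ball. By the implicit function theorem, $V$ and the minimizer are analytic in $t$ near $0$. Strong convexity in these variables gives \eqref{eq:W}, and $W$ vanishes at the minimizers.

It remains to find the order of $V$. We have $V(t)\le f(\gamma(t))=O(t^{eD})$. Conversely, $(x_1,q)$ is a system of local coordinates, so $x=\gamma(x_1)+O(\|q(x)\|)$. This gives $x_1^{eD}=O(x_\nu^D+\|q(x)\|^D)=O(f(x))$. Hence $V$ vanishes to order exactly $eD$, and Lemma \ref{lem:slow} applies.
\end{proof}

We now construct the two examples.

\smallskip\noindent$\rhd$ \emph{Setting (A).} Let
\[
\omega(x)=\max_{i<n}|x_{i+1}-x_i^D|,\qquad f(x)=x_n^D+\omega(x),\qquad h(x)=\|x\|^2+\sum_{i=1}^nx_i^D .
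\]
Then $g=f+h$ is a maximum of $2(n-1)$ convex polynomials of degree at most $D$. If $f(x)$ is small, then so are $x_n,x_{n-1},\dots,x_1$ in turn, so the sublevel sets shrink to $\{0\}$.

Take $\ell=D^n$ and $V(t)=t^\ell$. Near $0$ the map $s\mapsto s^D$ is $\frac12$-Lipschitz. Induction on $i$ gives $|x_i-x_1^{D^{i-1}}|\le2\omega(x)$, and so $|x_n^D-x_1^\ell|\le\omega(x)$. Thus $0\le W\le2\omega$, and $W=0$ on the curve $\{\omega=0\}$. Where $\omega(x)>0$, every subgradient of $f$ has the form
\[
\nabla(x_n^D)+\sum_{i<n}\lambda_i\nabla(x_{i+1}-x_i^D),\qquad\sum_i|\lambda_i|=1 .
\]
Its norm is at least $1/(2\sqrt n)$ near $0$. Hence \eqref{eq:W} holds, and the problem is $D^n$-slow by Lemma \ref{lem:slow}.

\smallskip\noindent$\rhd$ \emph{Setting (B).} Let $f(x)=\sum_{i<n}(x_{i+1}-x_i^{D/2})^2+x_n^D$ and $h(x)=\eta(1+\|x\|^2)^{D/2}$. Since $\nabla^2h(x)\succeq\eta D(1+\|x\|^2)^{D/2-1}I$, the function $g=f+h$ is convex for large $\eta$. The sublevel sets shrink to $\{0\}$ as before. Lemma \ref{lem:chain} applies with $e=(D/2)^{n-1}$, and $eD=2(D/2)^n$.\qed

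\section{Proof of Theorem \ref{thm:mvsk}}\label{app:mvsk}
Put $s_0=c_3/(4c_4)$ and $\kappa=(3c_3^2-8c_2c_4)/(8c_4)$. Then
\begin{equation}\label{eq:psi}
\psi(s_0+s)=\psi(s_0)+\psi'(s_0)s-\kappa s^2+c_4s^4 .
\end{equation}

\smallskip\noindent$\rhd$ \emph{Upper bounds.} All runs are bounded. By Theorem \ref{thm:main}(ii), it suffices to show that $f+\chi_\Omega$ satisfies the {\L}ojasiewicz inequality of order $2$, $4$ and $3^m+1$ in the three cases. Since $\sum_ta_t=0$, the quartic $f$ depends on at most $T$ linear forms. The third order is therefore given by Theorem \ref{thm:loja}(ii).

Let $\ell=2$ if $\kappa<0$, and $\ell=4$ if $\kappa=0$. By \eqref{eq:psi} and the inequality $(s+u)^4-s^4-4s^3u\ge u^4/3$, there is $b>0$ such that $\psi(s+u)-\psi(s)-\psi'(s)u\ge b|u|^\ell$ for all $s,u$. So $f$ is convex and every critical point $\bar x$ is a minimizer. For $x\in\Omega$,
\[
f(x)-f(\bar x)\ge\ip{\nabla f(\bar x)}{x-\bar x}+\frac bT\sum_t|\ip{a_t}{x-\bar x}|^\ell ,
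\]
and both terms on the right are nonnegative. The set of minimizers is therefore the polytope
\[
S=\{x\in\Omega:\ip{\nabla f(\bar x)}{x-\bar x}=0,\ \ip{a_t}{x-\bar x}=0\ \forall t\}.
\]
By Hoffman's theorem \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\dist(x,S)\le M(f(x)-f(\bar x))^{1/\ell}$ on the compact set $\Omega$. For $v\in\partial(f+\chi_\Omega)(x)$, convexity gives $f(x)-f(\bar x)\le\|v\|\dist(x,S)$. These two inequalities yield \eqref{eq:loja}.

\smallskip\noindent$\rhd$ \emph{Lower bounds.} Let $\nu=n-1$, and let $\xi\in\R^\nu$ be orthonormal coordinates on the affine hull of $\Omega$, centered at its barycenter. On this hull, every affine function of $\xi$ equals $\ip{a}{x}$ for a unique $a\in\R^n$. Thus any $T$ affine functions with sum zero define centered returns $a_1,\dots,a_T$. We take $\mu=0$.

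For $\kappa\ge0$ there is $s_1$ with $\psi''(s_1)=0$. Two periods with the functions $s_1\pm\xi_\nu$ contribute
\[
\psi(s_1+\xi_\nu)+\psi(s_1-\xi_\nu)=2\psi(s_1)+2c_4\xi_\nu^4
\]
to $Tf$. For $n=2$, add a third period with the constant function $-2s_1$. Then $f$ equals $\frac23c_4\xi_1^4$ plus a constant, and the model is $4$-slow by Lemma \ref{lem:chain}. This proves (ii), and also (iii) for $n=2$.

Now let $\kappa>0$ and $n\ge3$. The vectors $w_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, $j=1,\dots,6$, satisfy for all $z\in\R^2$
\[
\sum_j\ip{w_j}{z}=0,\qquad\sum_j\ip{w_j}{z}^2=3\|z\|^2,\qquad\sum_j\ip{w_j}{z}^4=\tfrac94\|z\|^4 .
\]
With $r=\sqrt{2\kappa/(3c_4)}$, it follows from \eqref{eq:psi} that
\[
\sum_j\psi(s_0+\ip{w_j}{z})=\tfrac94c_4(\|z\|^2-r^2)^2+\text{const}.
\]
For each $i<\nu$, take six periods with the functions $s_0+\ip{w_j}{(\xi_i,\xi_{i+1}-r)}$. Add the two periods $s_1\pm\xi_\nu$ and one period with the constant function $-6(\nu-1)s_0-2s_1$. These $T=6n-9$ functions have sum zero, and up to an additive constant
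\[
Tf=\tfrac94c_4\sum_{i=1}^{\nu-1}\big(\xi_i^2+\xi_{i+1}^2-2r\xi_{i+1}\big)^2+2c_4\xi_\nu^4 .
\]
If the right side vanishes, then $\xi_\nu,\xi_{\nu-1},\dots,\xi_1$ vanish in turn. Since $\Omega$ is compact, the sublevel sets shrink to $\{0\}$. On the curve through $0$ where all the squares vanish, $\xi_{i+1}\sim\xi_i^2/(2r)$. So $\xi_\nu$ has order $e=2^{\nu-1}$ in $\xi_1$. By Lemma \ref{lem:chain} the model is $4e$-slow, and $4e=2^n$.\qed

\end{document}
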